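# Optimal Irreversible Perturbations of the Unadjusted Langevin Algorithm for All Convex Jump Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** A skew-symmetric perturbation enlarges the spectral gap of Langevin dynamics, but it also lengthens the steps of the unadjusted Langevin algorithm (ULA). For Gaussian targets, Zhu, Marzouk, Spiliopoulos and Zhang (2026) proposed three proxies for the resulting discretization error. They minimized one of them over the perturbations with maximal gap and left the other two to random search. We solve this design problem for a family of proxies containing all three, and for every attainable gap, up to an additive $O(\log^2 d)$ in an optimal value that is typically of the order of the dimension $d$. The answer is a weighted integral of the squared conjugate function of the rearranged precision spectrum. This integral is a lower bound in every dimension, and it reduces to the known optimum by Parseval's identity. One explicit perturbation attains it, up to the stated error, for all the proxies at once.

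## 1 Introduction

Gradient-based Markov chain Monte Carlo methods estimate expectations under a density $\pi$ by simulating a diffusion that leaves $\pi$ invariant. The simplest is the *unadjusted Langevin algorithm* (ULA), the Euler–Maruyama scheme for overdamped Langevin dynamics. It mixes slowly on anisotropic targets. Adding an *irreversible perturbation* $J\nabla\log\pi$, with $J$ skew-symmetric, preserves $\pi$ in continuous time and can enlarge the spectral gap (Hwang et al., 1993). For a Gaussian target, the best possible gap is the mean eigenvalue of the precision matrix (Lelièvre et al., 2013).

A stronger drift is harder to discretize, so it is natural to ask for the cheapest perturbation with a given gap. Guillin and Monmarché (2016) and Arnold and Signorello (2022) bound the size of particular optimal drifts when the diffusion matrix is also optimized. Ali et al. (2026) tune the Euler scheme on two-dimensional blocks. Nagayama et al. (2026) bound entropy production in terms of the change in relaxation rates.

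The closest work is that of Zhu et al. (2026). They consider three costs: the expected squared jump distance (ESJD), a precision-weighted ESJD, and the Itô–Taylor remainder. Their main theorem minimizes the second cost at the maximal gap. Its proof rests on a trace identity specific to that cost, and it determines the other two minima only up to the condition number. They regard those two problems as analytically intractable and approximate them by Monte Carlo search.

This paper extends their theorem to *all three costs*, to *every convex jump weight*, and to *every attainable gap*. We give an explicit lower bound valid in each dimension, and one perturbation that meets it up to $O(\log^2 d)$ for every cost in the family. That perturbation is also an exact minimizer of the precision-weighted ESJD. The lower bound rests on a matrix inequality that compares the eigenvalues of the drift with the column lengths of its skew-symmetric part. We do not identify the exact minimizers of every cost at fixed $d$.

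The proof borrows two ideas. One is the positive measure in Stahl's (2013) proof of the Bessis–Moussa–Villani conjecture, whose planar form is due to Heinävaara (2023). The other is the conformal Skorokhod embedding of Gross (2019). That symmetric rearrangement is extremal for inequalities on scalar conjugate functions goes back to Baernstein (1978).

Section 2 recalls the Gaussian theory. Section 3 states the main result, gives the construction, and works out two examples. Section 4 lists open questions. Appendix A contains the proofs.

## 2 Background on irreversible Langevin sampling

Let $\pi=\mathcal N(0,S^{-1})$, where $S\succ0$ has eigenvalues $\lambda_1\le\dots\le\lambda_d$ and orthonormal eigenvectors $e_1,\dots,e_d$. For $J=-J^\top$ and a step size $h>0$, the perturbed ULA is
$$
X_{t+1}=X_t-h(I+J)SX_t+\sqrt{2h}\,Z_t,\qquad Z_t\sim\mathcal N(0,I).
$$
We write
$$
K=S^{1/2}JS^{1/2},\qquad A=S+K,\qquad \gamma_\star=\operatorname{Tr}(S)/d,\qquad \delta=\lambda_d-\lambda_1 .
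$$
The operator, Frobenius and trace norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The letter $C$ denotes universal constants.

The matrix $A$ is similar to $(I+J)S$. If $\sigma_1,\dots,\sigma_d$ are its eigenvalues, the continuous-time dynamics has spectral gap $\min_j\Re\sigma_j$ (Metafune et al., 2002). This lies between $\lambda_1$ and $\gamma_\star$. For $\gamma\in(\lambda_1,\gamma_\star]$, define
$$
\mathcal J_\gamma=\{J=-J^\top:\ \min_j\Re\sigma_j\ge\gamma\}.
$$

Zhu et al. (2026, Theorem 4) prove that
$$
\min_{J\in\mathcal J_{\gamma_\star}}\|K\|_F^2=\|S\|_F^2-d\gamma_\star^2. \tag{1}
$$
Their minimizers are given by the *triangular rule*
$$
\psi_j^\top K\psi_k=\operatorname{sign}(k-j)\,\psi_j^\top S\psi_k, \tag{2}
$$
where $(\psi_j)$ is any orthonormal basis with $\psi_j^\top S\psi_j=\gamma_\star$ for all $j$. We keep their notation $\mathcal J_{\rm se}$ for this solution set.

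## 3 Design of simultaneously optimal irreversible perturbations

### 3.1 A family of discretization error proxies

For a symmetric kernel $\omega$ on $[\lambda_1,\lambda_d]^2$, set
$$
\mathcal E_\omega(J)=\sum_{i,j}\omega(\lambda_i,\lambda_j)\,(e_i^\top Ke_j)^2 .
$$
We call $\omega$ *admissible* if $f(x)=\omega(x,x)$ is nonnegative and convex and, for some $L\ge0$,
$$
0\le\omega(x,x')-\tfrac12\big(f(x)+f(x')\big)\le L(x-x')^2 .
$$
In that case
$$
\operatorname{Tr}\big(K^\top f(S)K\big)\le\mathcal E_\omega(J)\le\operatorname{Tr}\big(K^\top f(S)K\big)+L\,\|SK-KS\|_F^2. \tag{3}
$$
The three proxies of Zhu et al. (2026) are admissible.

**(i) ESJD.** For $X_t\sim\pi$, the part of $\mathbb E\|X_{t+1}-X_t\|^2$ that depends on $J$ is $h^2\mathcal E_1(J)$, where $\mathcal E_1(J)=-\operatorname{Tr}(JSJ)$. Here $f(x)=1/x$ and $L=0$. Since $\mathcal E_1=\mathbb E_\pi\|J\nabla\log\pi\|^2$, this is also the entropy production rate of the diffusion.

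**(ii) Weighted ESJD.** If jumps are measured with the weight matrix $W=Sf(S)$, the part that depends on $J$ is $h^2\operatorname{Tr}(K^\top f(S)K)$. Every convex $f\ge0$ is allowed, with $L=0$. The choice $f=1$ gives $\mathcal E_2(J)=-\operatorname{Tr}(JSJS)=\|K\|_F^2$.

**(iii) Itô–Taylor remainder.** The proxy $\mathcal E_3(J)=-\operatorname{Tr}(JS^2J)$ has kernel $1+(x-x')^2/(2xx')$. Here $f=1$ and $L=1/(2\lambda_1^2)$.

### 3.2 Solution of the constrained optimization problem

We study
$$
\min_{J\in\mathcal J_\gamma}\ \mathcal E_\omega(J). \tag{P}
$$

**The spectrum as a function on the circle.** Let $N\in(1,d]$ be the unique real number with
$$
\int_0^N\lambda_{\lceil t\rceil}\,dt=N\gamma .
$$
Thus the lowest $N$ eigenvalues, the last one counted fractionally, have mean $\gamma$. At the maximal gap, $N=d$. Arrange these eigenvalues symmetrically on the circle:
$$
q(\theta)=\lambda_{\lceil N(1-|\theta|/\pi)\rceil},\qquad|\theta|<\pi .
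$$
Let $\tilde q$ be the conjugate function of $q$, that is, its periodic Hilbert transform. With $\beta_l=\pi(1-l/N)$,
$$
\tilde q(\theta)=\frac1\pi\sum_{1\le l<N}(\lambda_{l+1}-\lambda_l)\log\left|\frac{\sin\frac{\theta+\beta_l}{2}}{\sin\frac{\theta-\beta_l}{2}}\right| .
$$
Write $\langle\cdot\rangle$ for the average over the circle, and define
$$
\mathcal V_f(S,\gamma)=N\,\big\langle f(q)\,\tilde q^{\,2}\big\rangle .
$$

**Optimal value.** This quantity determines (P) up to a logarithmic error.

**Theorem 1.** *Let $S\succ0$ and $\gamma\in(\lambda_1,\gamma_\star]$, and let $J^\star_\gamma$ be the output of Algorithm 1 below.*

*(i) For every admissible kernel and every $J\in\mathcal J_\gamma$,*
$$
\mathcal E_\omega(J)\ge\mathcal V_f(S,\gamma).
$$

*(ii) The matrix $J^\star_\gamma$ belongs to $\mathcal J_\gamma$ and minimizes $\mathcal E_2$ exactly over this set. For every admissible kernel,*
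$$
\mathcal E_\omega(J^\star_\gamma)\le\mathcal V_f(S,\gamma)+C\big(\|f\|_\infty\,\delta^2+L\,\delta^4\big)\log^2d ,
$$
*where $\|f\|_\infty$ is the supremum over $[\lambda_1,\lambda_d]$.*

The proof is in Appendices A.4 and A.5. At the maximal gap, Parseval's identity gives $d\langle\tilde q^{\,2}\rangle=\|S\|_F^2-d\gamma_\star^2$. So the case $f=1$ recovers the value in (1), and the two remaining problems have the following answers.

**Corollary 2.** *For $\gamma=\gamma_\star$,*
$$
0\le\min_{\mathcal J_{\gamma_\star}}\mathcal E_1-d\Big\langle\frac{\tilde q^{\,2}}{q}\Big\rangle\le\frac{C\delta^2\log^2d}{\lambda_1},
\qquad
0\le\min_{\mathcal J_{\gamma_\star}}\mathcal E_3-\big(\|S\|_F^2-d\gamma_\star^2\big)\le\frac{C\delta^4\log^2d}{\lambda_1^2}.
$$
*Both upper bounds are achieved by $J^\star_{\gamma_\star}\in\mathcal J_{\rm se}$.*

**Remark 3 (Sharpness).** Replacing $S$ by $k$ diagonal copies of itself multiplies $\mathcal V_f$ by $k$, while the error term grows like $\log^2k$. Hence the optimal cost per copy converges to $\mathcal V_f(S,\gamma)$ for every $S$. No lower bound on the cost per coordinate that depends only on $\gamma$, $\omega$ and the empirical spectral distribution can improve on part (i).

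**Construction.** We apply the rule (2) in a discrete Fourier basis, with the eigenvalues placed on the circle as in $q$. The construction does not depend on $\omega$.

> **Algorithm 1.** Construct $J^\star_\gamma$. Set $m=\lfloor N\rfloor$ and $n=\lfloor m/2\rfloor$.
>
> 1. Start from the sorted list $(\mu_i,g_i)=(\lambda_i,e_i)$, $i\le\lceil N\rceil$. To *split off* a value $r$, choose consecutive entries with $\mu_a\le r\le\mu_{a+1}$ and a unit vector $v\in\operatorname{span}(g_a,g_{a+1})$ with $v^\top Sv=r$. Set $v$ aside. Replace the two entries by a unit vector orthogonal to $v$ in that plane, with value $\mu_a+\mu_{a+1}-r$. If the list has only one entry, set that entry aside.
> 2. If $N\notin\mathbb Z$, split off $r=\lambda_1+\dots+\lambda_{m+1}-m\gamma\in(\gamma,\lambda_{m+1})$. Then, if $m$ is odd, split off $\gamma$. The list now has $2n$ entries, whose values sum to $2n\gamma$.
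> 3. For $k\le n$, put $\theta_k=\frac{2\pi}{n}(-1)^{n-k}\lceil\frac{n-k}{2}\rceil$. For $j\le n$, choose a zero $\alpha_j$ of the sinusoid $\alpha\mapsto\sum_k(\mu_{2k}-\mu_{2k-1})\cos(2j\theta_k+2\alpha)$.
> 4. Identify $\operatorname{span}(g_1,\dots,g_{2n})$ with $\mathbb C^n$, taking $g_{2k-1}$ and $g_{2k}$ as the real and imaginary units of coordinate $k$. Put
> $$\psi_{2j-1}=n^{-1/2}\big(e^{i(j\theta_k+\alpha_j)}\big)_{k\le n},\qquad\psi_{2j}=i\psi_{2j-1}.$$
> 5. Complete the basis with the vectors set aside and the unused eigenvectors. Define $K$ by (2), and return $J^\star_\gamma=S^{-1/2}KS^{-1/2}$.

**The inequality behind the lower bound.** Identity (1) holds because $\|K\|_F^2$ is determined by the spectra of $S$ and $A$. This fails for a general weight. The following inequality takes its place.

**Proposition 4.** *Let $u\in C^\infty(\mathbb C)$ be subharmonic, with $u(\bar z)=u(z)$. Suppose that $t\mapsto u(x+i\sqrt t)$ is concave on $[0,\infty)$ for each real $x$. Then, for every skew-symmetric $K$, the eigenvalues $\sigma_j$ of $S+K$ satisfy*
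$$
\sum_{j=1}^d u(\sigma_j)\le\sum_{j=1}^d u\big(\lambda_j+i\|Ke_j\|\big). \tag{4}
$$

The proof is in Appendix A.2. The choices $u=\pm\Re z^2$ give the trace identity of Zhu et al. (2026). The choice $u=|z|^2$ gives Schur's inequality, and convex functions of $\Re z$ give Ky Fan's majorization.

### 3.3 Illustration: two families of Gaussian targets

In both examples $\gamma=\gamma_\star$.

**Two distinct eigenvalues.** For $J\in\mathcal J_{\rm se}$, the matrix $A-\gamma_\star I$ is nilpotent. Also, $q+i\tilde q-\gamma_\star$ is the boundary value of a holomorphic function vanishing at the origin. For $k=2,3$, therefore,
$$
\operatorname{Tr}(A-\gamma_\star I)^k=0=\Re\big\langle(q+i\tilde q-\gamma_\star)^k\big\rangle .
$$
Expanding both sides gives $\operatorname{Tr}(K^\top f(S)K)=\mathcal V_f$ for affine $f$. If $S$ has only two eigenvalues $a<b$, every $f$ is affine on the spectrum. Theorem 1(i) is then attained exactly whenever $L=0$. In particular,
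$$
\min_{\mathcal J_{\gamma_\star}}\mathcal E_1=d\,\frac{(b-\gamma_\star)(\gamma_\star-a)(2a+2b-\gamma_\star)}{3ab}.
$$

**An autoregressive target.** Let $S$ be tridiagonal, with $1$ on the diagonal and $-a/2$ next to it, where $0<a<1$. Then $\lambda_j=1-a\cos\frac{\pi j}{d+1}$. As $d\to\infty$, we have $q\to1+a\cos\theta$ uniformly and $\tilde q\to a\sin\theta$ in $L^2$.

For comparison, take $d$ even and apply (2) to the basis $(e_j\pm e_{d+1-j})/\sqrt2$. This *paired* design also lies in $\mathcal J_{\rm se}$. It couples $e_j$ only to $e_{d+1-j}$, with strength $|\lambda_j-1|$. The limiting costs per coordinate are:

| | $\mathcal E_1/d$ | $\mathcal E_2/d$ | $\mathcal E_3/d$ |
|---|---|---|---|
| Optimum, attained by $J^\star_{\gamma_\star}$ | $1-\sqrt{1-a^2}$ | $a^2/2$ | $a^2/2$ |
| Paired design | $\frac1{\sqrt{1-a^2}}-1$ | $a^2/2$ | $\frac2{\sqrt{1-a^2}}-2-\frac{a^2}2$ |

Let $\kappa=(1+a)/(1-a)$ be the limiting condition number. The paired design exceeds the minimum of $\mathcal E_1$ by the factor $(\kappa+1)/(2\sqrt\kappa)$, and that of $\mathcal E_3$ by a factor of the same order. Elements of $\mathcal J_{\rm se}$ can therefore be arbitrarily far from optimal for these two proxies.

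### 3.4 Extension to non-Gaussian targets

For a general target and $X_t\sim\pi$, the weighted ESJD is given by the Gaussian formula with $S$ replaced by the Fisher information matrix $\mathcal F=\mathbb E_\pi[\nabla\log\pi\,\nabla\log\pi^\top]$. Zhu et al. (2026, problem (P3)) impose the spectral constraint on $(I+J)\mathcal F$. Theorem 1 is a statement about matrices, so it applies to this problem with $S=\mathcal F$. In this setting the constraint is only a surrogate for the gap of the diffusion.

## 4 Conclusion

We have determined the trade-off between spectral gap and jump cost for position-independent irreversible perturbations. The result holds for all convex weights and is exact up to an additive $O(\log^2d)$. A single Fourier construction serves every proxy in the family.

Three questions remain. The error term depends on the extreme eigenvalues, so the upper bound is informative only when $d/\log^2d$ is large relative to the conditioning. Non-convex weights are not covered. Finally, the gap is an asymptotic rate and the costs are proxies, so our results do not by themselves bound the error of a finite run.

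## Appendix A. Proofs

### A.1 A trace formula

The next lemma is a form of the formulas of Stahl (2013) and Heinävaara (2023). We prove the version that we need.

**Lemma 5.** *Let $S=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1<\dots<\lambda_d$, and let $H$ be Hermitian. There is a finite positive measure $\rho$ on the compact set $\{(v^*Sv,v^*Hv):v\in\mathbb C^d,\ \|v\|=1\}$ such that*
$$
\operatorname{Tr}\varphi(H+tS)-\sum_j\varphi(H_{jj}+t\lambda_j)=\int\varphi''(\eta+tx)\,\rho(dx,d\eta) \tag{5}
$$
*for all real $t$ and all $\varphi$ that are $C^2$ on the convex hull of the spectrum of $H+tS$.*

*Proof.* Fix $x\in(\lambda_1,\lambda_d)$ that is not an eigenvalue of $S$. Consider the $d$ roots $t_j(\eta)$ of
$$
\det\big(H-\eta+t(S-x)\big)=0 .
$$
For real $\eta$, define the density $\rho(x,\eta)=\pi^{-1}\sum_j(\Im t_j(\eta))_+$. If a root $t$ is not real and $v$ is a corresponding unit null vector, then $v^*Hv-\eta+t(v^*Sv-x)=0$. This forces $(x,\eta)=(v^*Sv,v^*Hv)$, which proves the support claim.

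For $\Im\eta>0$ no root is real. The sum $\Phi(\eta)$ of the roots in the upper half-plane is therefore holomorphic. Its imaginary part is nonnegative and has continuous boundary values $\pi\rho(x,\cdot)$. By the Nevanlinna representation, $\Phi(\eta)$ differs from $\int\rho(x,\xi)(\xi-\eta)^{-1}d\xi$ by an affine function.

For large $|t|$, the eigenvalues of $H+tS$ are holomorphic functions $E_j(t)=\lambda_jt+H_{jj}+O(1/t)$. For large $|\eta|$, we may thus label the roots so that $t_j$ is the inverse of $t\mapsto E_j(t)-tx$. Then $t_j(\eta)\sim\eta/(\lambda_j-x)$ and $\Phi=\sum_{\lambda_j>x}t_j$. For a polynomial $\varphi$, integration by parts on large circles gives
$$
\int\varphi''(\eta)\rho(x,\eta)\,d\eta
=-\frac1{2\pi i}\oint\varphi''\Phi\,d\eta
=\sum_{\lambda_j>x}\frac1{2\pi i}\oint\varphi'\big(E_j(t)-tx\big)\,dt .
$$
The last circle can be chosen independently of $x$. Integrating over $x\in(\lambda_1,\lambda_d)$ yields
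$$
\int\varphi''\,d\rho=\frac1{2\pi i}\oint\Big[\operatorname{Tr}\varphi\big(H+t(S-\lambda_1)\big)-\sum_j\varphi\big(E_j(t)-t\lambda_j\big)\Big]\frac{dt}{t}.
$$
The first term in brackets is a polynomial in $t$ and contributes $\operatorname{Tr}\varphi(H)$. The sum is holomorphic at infinity, where its value is $\sum_j\varphi(H_{jj})$. This proves (5) at $t=0$ for polynomials. The case $\varphi(\eta)=\eta^2$ shows that $\rho$ is finite.

Replacing $H$ by $H+t_0S$ and $\eta$ by $\eta+t_0x$ shifts all roots by the real number $-t_0$. This gives (5) for every $t$. Polynomial approximation in $C^2$ finishes the proof. ∎

### A.2 Proof of Proposition 4

We apply Lemma 5 to the pair $(S,H)$ with $H=A^\top A$. Their joint numerical range is a projection of the shell of Davis (1968). In the basis $(e_j)$,
$$
H_{jj}=\lambda_j^2+\|Ke_j\|^2,\qquad H-2sS+s^2=(A-s)^\top(A-s)\quad(s\in\mathbb R).
$$
By continuity we may assume that the $\lambda_j$ are distinct. Multiply $u$ by a smooth radial cutoff equal to $1$ on $|z|\le\|A\|_2+1$. This changes neither side of (4). Then $b=\Delta u/(2\pi)$ is smooth, compactly supported, invariant under conjugation, and nonnegative on $|w|\le\|A\|_2$. With $dw$ denoting area measure,
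$$
u(z)=\int_{\Im w>0}\log\big|(z-w)(\bar z-w)\big|\,b(w)\,dw. \tag{6}
$$

**Step 1: a Poisson inequality.** For $\Im w>0$, let $P_w(s)=\Im w/(\pi|w-s|^2)$ and define the polynomial
$$
p_w(s)=\det\big(H-|w|^2-2s(S-\Re w)\big).
$$
For real $s$ it equals $\det\big((A-s)^\top(A-s)-|w-s|^2\big)$. At $s=w$,
$$
p_w(w)=\det\big((A^\top-w)(A-w)\big)=\prod_j(\sigma_j-w)(\bar\sigma_j-w).
$$
For each $a\in\mathbb C$ we have $\int\log|s-a|\,P_w(s)\,ds=\log\max\{|w-a|,|w-\bar a|\}$. Factoring $p_w$ gives
$$
\log|p_w(w)|\le\int_{\mathbb R}\log|p_w(s)|\,P_w(s)\,ds, \tag{7}
$$
with equality when all roots of $p_w$ are real. They are real if $|w|>\|A\|_2$, because $H-|w|^2$ is then negative definite.

**Step 2: from eigenvalues to singular values.** For $r\ge0$, set
$$
U_s(r)=\int_{\Im w>0}\log\big|r-|w-s|^2\big|\,P_w(s)\,b(w)\,dw .
$$
In polar coordinates about $s$,
$$
U_s(a^2)=\int_{\mathbb R}\log|a-R|\,m_s(R)\,dR,\qquad m_s(R)=\frac1\pi\int_0^\pi b(s+Re^{i\alpha})\sin\alpha\,d\alpha .
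$$
The function $m_s$ is smooth and even, and it is supported where $|R|=|s|+O(1)$. For large $|s|$, only angles with $\sin\alpha=O(1/|s|)$ contribute. So $m_s$ and each of its derivatives are $O((1+s^2)^{-1})$.

If $\chi$ is smooth and even and $U(a^2)=\chi(a)$, then $U'(a^2)=\frac12\int_0^1\chi''(ta)\,dt$, which is again smooth and even in $a$. Applying this twice shows that $U_s\in C^2[0,\infty)$, and that
$$
|U_s(r)|+|U_s'(r)|+|U_s''(r)|=O\Big(\frac{\log(2+|s|)}{1+s^2}\Big)\quad\text{for }\sqrt r\le|s|+O(1).
$$
The bound on $U_s$ also holds with absolute values inside its defining integral. These estimates justify the exchanges of integrals and derivatives below.

Integrate (7) against $b$. Equality holds wherever $b<0$, so (6) gives
$$
\sum_ju(\sigma_j)\le\int_{\mathbb R}\operatorname{Tr}U_s\big(H-2sS+s^2\big)\,ds. \tag{8}
$$
For a scalar $z$, the polynomial $|z-s|^2-|w-s|^2$ is real and affine in $s$. The same argument is then an equality:
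$$
u(z)=\int_{\mathbb R}U_s\big(|z-s|^2\big)\,ds. \tag{9}
$$

**Step 3: from singular values to column lengths.** Apply (5) with $t=-2s$ and $\varphi=U_s(\cdot+s^2)$, and integrate in $s$. By (9), the right side of (8) equals
$$
\sum_ju\big(\lambda_j+i\|Ke_j\|\big)+\int\partial_\eta^2\Big[u\big(x+i\sqrt{\eta-x^2}\big)\Big]\rho(dx,d\eta).
$$
On the support of $\rho$ we have $x^2\le\eta\le\|A\|_2^2$. There the cutoff equals $1$, so the integrand is nonpositive by concavity. ∎

### A.3 Preparatory results for Theorem 1

Let $\phi$ be the holomorphic function on the unit disc with boundary values $q+i\tilde q$, so that $\phi(0)=\gamma$. Its image $\Omega$ is the domain of Gross (2019).

**Lemma 6.** *The open set $\Omega$ lies in the strip $\lambda_1<\Re z<\lambda_{\lceil N\rceil}$. If $x+iy\in\Omega$ and $|y'|\le|y|$, then $x+iy'\in\Omega$. For almost every $\theta$, the point $q(\theta)+i\tilde q(\theta)$ is not in $\Omega$.*

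*Proof.* The function $q$ is nonconstant because $\gamma>\lambda_1$. The first claim follows since $\Re\phi$ is its Poisson integral. Summing the Fourier series of $q$ gives
$$
\zeta\phi'(\zeta)=\frac2\pi\sum_{1\le l<N}\frac{(\lambda_{l+1}-\lambda_l)\sin\beta_l}{\zeta+\zeta^{-1}-2\cos\beta_l},
$$
which has positive imaginary part in the upper half-disc. For $\zeta=re^{i\theta}$, this imaginary part equals both $-\partial_\theta\Re\phi$ and $r\partial_r\Im\phi$. Hence, on each upper semicircle, $\Re\phi$ is strictly decreasing and $\Im\phi>0$.

Since $\phi(\bar\zeta)=\overline{\phi(\zeta)}$, each circle $|\zeta|=r$ is mapped injectively onto a graph and its mirror image. By the argument principle, $\phi$ maps $|\zeta|<r$ bijectively onto the region between them. This proves the second claim. It also shows that $\phi$ is a homeomorphism onto $\Omega$, so its radial limits lie outside $\Omega$. ∎

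**Lemma 7.** *Let $f:\mathbb R\to[0,\infty)$ be convex. There are a continuous function $u$ on $\mathbb C$, a convex function $G$ on $\mathbb R$, and a real function $\Gamma$ on the spectrum of $S$ with the following properties.*

*(a) Inequality (4) holds for $u$.*

*(b) $u(x+iy)\ge-G(x)$ everywhere, and $\langle u(q+i\tilde q)\rangle=-G(\gamma)$.*

*(c) For each eigenvalue $\lambda$ and real $y$, $f(\lambda)y^2\ge u(\lambda+iy)+\Gamma(\lambda)$, with equality if $\lambda+iy\notin\Omega$.*

*(d) $\Gamma(\lambda)=G(\lambda)$ for each eigenvalue $\lambda\ge\lambda_{\lceil N\rceil}$.*

*Proof.* **A Dirichlet problem in $\mathbb R^4$.** Let
$$
\widehat\Omega=\{(x,\mathbf y)\in\mathbb R\times\mathbb R^3:\ x+i|\mathbf y|\in\Omega\}.
$$
Let $(B_t,\mathbf B_t)$ be a Brownian motion in $\mathbb R\times\mathbb R^3$ started at $(x,\mathbf y)$, and let $\tau$ be its exit time from $\widehat\Omega$. Define
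$$
\vartheta(x,\mathbf y)=\mathbb E f(B_\tau).
$$
This function depends only on $x$ and $|\mathbf y|$. It is harmonic in $\widehat\Omega$ and equals $f(x)$ outside. Since $B_{t\wedge\tau}$ is a bounded martingale, $\vartheta\ge f$. We need three further properties.

*Continuity.* Start the process at a point $(x,\mathbf y)\notin\widehat\Omega$. The first coordinate returns to $x$ at arbitrarily small positive times, which are independent of $\mathbf B$. At each such time, $|\mathbf B|\ge|\mathbf y|$ with probability at least $1/2$, and then the process is outside $\widehat\Omega$ by Lemma 6. By Blumenthal's zero-one law, every boundary point is regular. The probabilistic solution of the Dirichlet problem with bounded continuous data is continuous at regular points (Karatzas and Shreve, 1991, Section 4.2).

*Subharmonicity.* The local sub-mean-value inequality holds in $\widehat\Omega$ by harmonicity. It holds outside because there $\vartheta$ touches its subharmonic minorant $f$.

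*Monotonicity in $|\mathbf y|$.* For two starting radii, use the same $B$ and let the two radial processes coalesce when they meet. By Lemma 6, the one started at the larger radius exits no later. Optional stopping for the submartingale $f(B)$ shows that $\vartheta$ is nonincreasing in $|\mathbf y|$.

**The function $u$.** For real $y$, write $\vartheta(x,y)$ for the value at $\mathbf y=(y,0,0)$. Set
$$
u(x+iy)=\int_0^y2t\,\vartheta(x,t)\,dt-G(x),\qquad G''(x)=2\vartheta(x,0),\quad G(0)=G'(0)=0 .
$$
Then $G$ is convex, $u$ is even in $y$, and $\partial u/\partial(y^2)=\vartheta$. If $\vartheta$ is smooth near the segment from $(x,0)$ to $(x,y)$, direct differentiation gives
$$
\Delta u(x+iy)=\int_0^y2t\,(\Delta_{\mathbb R^4}\vartheta)(x,t)\,dt. \tag{10}
$$
In particular, $u$ is harmonic in $\Omega$.

For (a), convolve $\vartheta$ with a radially nonincreasing mollifier on $\mathbb R^4$. The result is smooth and subharmonic. It remains radially nonincreasing in $\mathbf y$, because convolution on $\mathbb R^3$ preserves this class of nonnegative functions. By (10), the corresponding function $u_\varepsilon$ satisfies the hypotheses of Proposition 4. Since $u_\varepsilon\to u$ locally uniformly, (a) follows.

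The first part of (b) holds because $\vartheta\ge0$. For the second, $u\circ\phi$ is harmonic, so $\langle u(\phi(re^{i\theta}))\rangle=u(\gamma)=-G(\gamma)$. We may let $r\to1$, since $\phi(re^{i\theta})\to q+i\tilde q$ in $L^2$ and $u=O(1+y^2)$ on the closed strip.

Finally, for an eigenvalue $\lambda$, define
$$
\Gamma(\lambda)=G(\lambda)-\int_0^\infty2t\big(\vartheta(\lambda,t)-f(\lambda)\big)\,dt .
$$
If $\lambda\ge\lambda_{\lceil N\rceil}$, the integrand vanishes, which gives (d). Otherwise $q=\lambda$ on a set of positive measure, and Lemma 6 shows that the integrand has compact support. Property (c) follows from
$$
f(\lambda)y^2-u(\lambda+iy)-\Gamma(\lambda)=\int_{|y|}^\infty2t\big(\vartheta(\lambda,t)-f(\lambda)\big)\,dt .\qquad∎
$$

### A.4 Proof of Theorem 1(i)

By (3), it suffices to bound $\operatorname{Tr}(K^\top f(S)K)=\sum_jf(\lambda_j)\|Ke_j\|^2$. This sum and $\mathcal V_f$ depend only on the values of $f$ on the spectrum. Taking the positive part of the piecewise linear interpolant, we may assume that $f$ is convex and nonnegative on $\mathbb R$.

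Let $x_1\le\dots\le x_d$ be the real parts of the $\sigma_j$. They are the diagonal entries of $S$ in a unitary basis that triangularizes $A$, so they are majorized by the eigenvalues of $S$. They are also at least $\gamma$. Therefore
$$
\int_0^tx_{\lceil s\rceil}\,ds\ge\max\Big\{\gamma t,\ \int_0^t\lambda_{\lceil s\rceil}\,ds\Big\},\qquad0\le t\le d, \tag{11}
$$
with equality at $t=d$. The derivative of the right side is $\gamma$ for $t<N$ and $\lambda_{\lceil t\rceil}$ for $t>N$. The Hardy–Littlewood–Pólya inequality for the convex function $G$ of Lemma 7 gives
$$
\sum_jG(x_j)\le NG(\gamma)+\int_N^dG(\lambda_{\lceil t\rceil})\,dt .
$$
Using Lemma 7(c), (a) and (b), and then this bound together with (d), we obtain
$$
\begin{aligned}
\sum_jf(\lambda_j)\|Ke_j\|^2
&\ge\sum_j\Gamma(\lambda_j)+\sum_ju(\sigma_j)
\ge\sum_j\Gamma(\lambda_j)-\sum_jG(x_j)\\
&\ge N\big(\langle\Gamma(q)\rangle-G(\gamma)\big)
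=N\big\langle\Gamma(q)+u(q+i\tilde q)\big\rangle .
\end{aligned}
$$
Since $q+i\tilde q\notin\Omega$ almost everywhere, the equality case of (c) identifies the last expression with $N\langle f(q)\tilde q^{\,2}\rangle$. ∎

### A.5 Proof of Theorem 1(ii)

**Step 1: feasibility and exact optimality for $\mathcal E_2$.** The points $e^{i\theta_k}$ are the $n$-th roots of unity, so $\psi_1,\dots,\psi_{2n}$ are orthonormal. The compression of $S$ to their span is $\operatorname{diag}(\mu_i)$ in the basis $(g_i)$. The choice of $\alpha_j$ then gives $\psi_j^\top S\psi_j=\gamma$ for every $j\le2n$.

By (2), $A$ is triangular. Its sorted diagonal has partial sums $\max\{\gamma j,\lambda_1+\dots+\lambda_j\}$, so $J^\star_\gamma\in\mathcal J_\gamma$. For any $J\in\mathcal J_\gamma$, the trace identity gives
$$
\mathcal E_2(J)=\|S\|_F^2-\sum_jx_j^2+\sum_j(\Im\sigma_j)^2 .
$$
For $J^\star_\gamma$ the last sum vanishes, and $\sum_jx_j^2$ is maximal by (11). Hence $J^\star_\gamma$ minimizes $\mathcal E_2$.

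If $n=0$, then $\|K\|_F\le C\delta$ and the upper bound follows from (3). Assume from now on that $n\ge1$, and put $\ell=2+\log d$.

**Step 2: reduction to a circulant matrix.** Write (2) as $K=\mathcal T(S)$. The linear map $\mathcal T$ annihilates $I$ and is a contraction in the Frobenius norm. It has norm at most $C\ell$ in the operator and trace norms (Kwapień and Pełczyński, 1970).

Let $Q_k$ and $F_k$ be the averages of the diagonal entries of $S$ and of $f(S)$ at $g_{2k-1}$ and $g_{2k}$. Let $S_0$ and $F_0$ act on that plane as the scalars $Q_k$ and $F_k$. On the remaining basis vectors, let them be the diagonal parts of $S$ and $f(S)$.

At most four eigenvectors were rotated, and each $g_i$ lies in the span of the $e_j$ with $i\le j\le i+2$. The sequences $(\lambda_i)$ and $(f(\lambda_i))$ have total variation at most $\delta$ and $2\|f\|_\infty$. Consequently,
$$
\|S-S_0\|_*\le C\delta,\qquad\|f(S)-F_0\|_*\le C\|f\|_\infty .
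$$
With $K_0=\mathcal T(S_0)$, each of $\|K\|_2$, $\|K_0\|_2$ and $\|K-K_0\|_*$ is at most $C\delta\ell$. Therefore
$$
\big|\operatorname{Tr}(K^\top f(S)K)-\operatorname{Tr}(K_0^\top F_0K_0)\big|\le C\|f\|_\infty\delta^2\ell^2. \tag{12}
$$

**Step 3: $K_0$ is nearly diagonal.** The map $K_0$ vanishes on the orthogonal complement of $\mathbb C^n$ and is complex linear on $\mathbb C^n$. In the basis $n^{-1/2}(e^{ij\theta_k})_k$, its $(j,j')$ entry is $\operatorname{sign}(j'-j)\,c_{j-j'}$, where
$$
c_\nu=\frac1n\sum_kQ_ke^{-i\nu\theta_k}.
$$
The values $Q_k$ have total variation at most $2\delta$ around the circle. Summation by parts gives $|c_\nu|\le\delta/(n\sin(\pi\nu/n))$ for $0<\nu<n$.

In the coordinate basis of $\mathbb C^n$, the $k$-th diagonal entry of $K_0$ is
$$
-\sum_{\nu=1}^{n-1}\Big(1-\frac{2\nu}n\Big)c_\nu e^{i\nu\theta_k}=-iY_k,
\qquad
Y_k=\frac1n\sum_{l\ne k}Q_l\cot\frac{\theta_k-\theta_l}2 .
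$$
The squared moduli of all entries sum to $n\sum_{\nu=1}^{n-1}|c_\nu|^2$. By Parseval's identity, the off-diagonal entries account for
$$
4\sum_{\nu=1}^{n-1}\frac{\nu(n-\nu)}n|c_\nu|^2\le C\delta^2\ell. \tag{13}
$$

Let $Q,F,Y$ be the step functions equal to $Q_k,F_k,Y_k$ on the cell of length $2\pi/n$ centered at $\theta_k$. By (13),
$$
\operatorname{Tr}(K_0^\top F_0K_0)\le2n\langle FY^2\rangle+C\|f\|_\infty\delta^2\ell. \tag{14}
$$
Writing $[S,K]=[S-S_0,K]+[S_0,K-K_0]+[S_0,K_0]$ and using (13) for the last term, we also get
$$
\|SK-KS\|_F\le C\delta^2\ell. \tag{15}
$$

**Step 4: comparison with the conjugate function.** Let $p=\ell/(\ell-1)\in(1,2)$, so that $n^{-1/p}\le e/n$. By M. Riesz's theorem, conjugation has norm at most $C\ell$ on $L^p$ and on $L^\ell$.

Since $2n\le N<2n+2$, on the $k$-th cell $q$ takes only values $\lambda_i$ with $|i-2k|\le C$. The variation bounds of Step 2 give
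$$
\|F-f(q)\|_{L^1}\le\frac{C\|f\|_\infty}n,\qquad
\|Q-q\|_{L^p}\le\frac{C\delta}n,\qquad
\|\tilde Q-\tilde q\|_{L^p}\le\frac{C\delta\ell}n .
$$

We claim that $\|Y-\tilde Q\|_{L^p}\le C\delta\ell/n$ as well. Both $Y$ and $\tilde Q$ are linear in $Q$ and vanish for constant $Q$. Moreover, $Q-\min Q$ is a nonnegative combination, of total weight at most $\delta$, of indicators of arcs made of cells. So it suffices to treat one such indicator. Passing to the complementary arc if necessary, we may evaluate at a point $\theta$ outside the arc.

Then $\tilde Q(\theta)$ is the integral of $\frac1{2\pi}\cot\frac{\theta-t}2$ over $t$ in the arc. The value $Y(\theta)$ is the same integral with $\theta$ and $t$ moved to the centers of their cells. If $s$ is the circular distance from $\theta$ to $t$, this move changes the kernel by at most $C\min\{s^{-1},(ns^2)^{-1}\}$. Hence
$$
|Y(\theta)-\tilde Q(\theta)|\le C\log\Big(1+\frac1{n\,s_0(\theta)}\Big),
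$$
where $s_0(\theta)$ is the distance from $\theta$ to the endpoints of the arc. The right side has $L^p$ norm at most $C\ell n^{-1/p}$, which proves the claim.

Finally, $\|Y\|_{L^\infty}\le\|K_0\|_2\le C\delta\ell$ and $\|\tilde q\|_{L^\ell}\le C\delta\ell$. Hölder's inequality gives
$$
\big|\langle FY^2\rangle-\langle f(q)\tilde q^{\,2}\rangle\big|
\le\|F-f(q)\|_{L^1}\|Y\|_{L^\infty}^2+\|f\|_\infty\|Y-\tilde q\|_{L^p}\|Y+\tilde q\|_{L^\ell}
\le\frac{C\|f\|_\infty\delta^2\ell^2}n .
$$
Combining this with (3), (12), (14), (15) and $2n\le N$ completes the proof. ∎
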